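# Truthful Bandit Mechanisms with Many Slots: The Price of Truthfulness Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pay-per-click auction with unknown click rates, truthfulness for every realization of the clicks is known to raise the regret from order $\sqrt T$ to order $T^{2/3}$. We study how this cost depends on the number of slots. With $k$ agents and $m\le k/2$ identical slots, the known design separates exploration from exploitation and has regret $\tilde O(m^{2/3}k^{1/3}T^{2/3})$. We show that the factor $m^{2/3}$ is unavoidable under separation, but that truthfulness does not require it. The minimax regret of truthful mechanisms is
$$\Theta\big(k^{1/3}T^{2/3}\big)+\tilde\Theta\big(\sqrt{mkT}\big),$$
which is the regret of the non-strategic problem plus the cost of truthfulness for a single slot. In particular, truthfulness costs at most a polylogarithmic factor once $m\ge (T/k)^{1/3}$. For every $m<k$ and long horizons, the minimax regret is $\Theta((k-m)^{1/3}T^{2/3})$, with absolute constants. The upper bound is attained by a deterministic mechanism that fills different slots using estimates of different accuracies. The slots filled with coarse estimates collect the data needed to price the others.

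## 1. Introduction

In the stochastic multi-armed bandit problem with multiple plays (Anantharam et al., 1987), a decision-maker selects $m$ of $k$ arms in each of $T$ rounds and observes their rewards. For $k\ge 2m$, the best worst-case regret is of order $\sqrt{mkT}$ (Audibert et al., 2014; Kveton et al., 2015).

In many applications, however, each arm belongs to an agent who privately knows what a success is worth. The learning algorithm must then be paired with payments that elicit these values. Two examples follow.

1. **Pay-per-click advertising.** A page has room for $m$ equally prominent ads. Each advertiser knows her value for a click, and the platform has to learn the click rates.
2. **Lead allocation in service platforms.** A platform distributes $m$ customer leads per period, at most one per provider. Each provider knows her profit from a completed sale, and the platform has to learn the conversion rates.

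Babaioff, Sharma and Slivkins (2014) and Devanur and Kakade (2009) studied the single-slot problem when truthful bidding must be optimal for *every* realization of the clicks. They found that the price of a click depends on what would have happened at lower bids, which the mechanism may not have observed. This obstacle leads to mechanisms that explore without looking at the bids, and to regret of order $k^{1/3}T^{2/3}$. Babaioff et al. (2014, Section 8) leave the regret with several slots open. We determine it for identical slots, up to a logarithmic factor in one term.

**The cost of separation.** The existing multi-slot mechanisms (Gatti et al., 2015) keep the single-slot design. They show every agent $n$ times and then commit. The first phase costs about $kn$ and the second about $mT/\sqrt n$, so the best choice of $n$ gives $\tilde O(m^{2/3}k^{1/3}T^{2/3})$. We show that no mechanism with bid-independent exploration improves on this order, even if its exploration is adaptive (Theorem 4).

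**The cost of truthfulness.** Our main result is a deterministic truthful mechanism with regret
$$O\big((k-m)^{1/3}T^{2/3}+\sqrt{mkT}\,\log^{3/2}T\big)$$
(Theorem 3). For $k\ge2m$, both terms are necessary apart from the logarithm (Theorems 1 and 2). Thus with many slots, truthful mechanisms are polynomially better than separated ones. For example, when $k=2m$ and $T=m^4$, every separated mechanism has regret $\Omega(T^{11/12})$. Ours has regret $\tilde O(T^{3/4})$, and $\Omega(T^{3/4})$ is unavoidable even without incentives.

The obstacle turns out to be confined to the last slot. If an agent takes the only contested slot by raising her bid, her rivals become expensive to display, although their click rates still determine her price. If two or more slots were contested, her rivals keep competing for the remaining ones, and displaying them is cheap. The difficulty is that this cheap exploration depends on the bids. It must itself be priced truthfully, which calls for more data. We end this regress by withdrawing a few slots from refinement each time the estimates are refined.

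**Organization.** Section 1.1 reviews earlier work. Section 2 gives the model, the lower bounds and the mechanism. Section 3 treats separated mechanisms, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Related literature

Our results connect to four lines of work.

**Single-slot mechanisms.** The closest work is Babaioff et al. (2014). They characterize deterministic truthful mechanisms by pointwise monotonicity and a condition they call weak separation. Our Proposition 1 is a version of the sufficiency half of that characterization. They prove an $\Omega(k^{1/3}T^{2/3})$ bound for exploration-separated rules. For $k>2$ they transfer it to truthful mechanisms under further assumptions, including independence of irrelevant alternatives (IIA). Devanur and Kakade (2009) prove an $\Omega(T^{2/3})$ bound on lost revenue for two agents. Our Theorem 1 uses two devices from this literature: raising one agent's bid, and changing a single click. It needs no IIA assumption.

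**Multiple slots.** Das Sarma et al. (2010) study clicks that depend on the slot, and argue that regret is linear when this dependence is unrestricted. Gatti et al. (2015) obtain $\tilde O(T^{2/3})$ bounds in position-based and cascade models by exploring and then committing. Chen et al. (2026) use the same design to obtain exact truthfulness in contextual procurement. To our knowledge, no earlier mechanism that is truthful for all click realizations improves on the factor $m^{2/3}$.

**Weaker requirements.** Babaioff, Kleinberg and Slivkins (2015) obtain regret $\tilde O(\sqrt T)$ for one slot when truthfulness is required only in expectation over the mechanism's coins. Their payments have high variance. Monotone allocation rules for adversarial clicks are studied in arXiv:2612.32604. Padmanabhan et al. (2017) relax the objective by ignoring small losses. We relax neither truthfulness nor the objective.

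**Elimination and commitment.** Our Shortlist phase is a variant of median elimination (Even-Dar et al., 2006). Its incentive analysis uses the fact that a winner cannot change the set of winners, as in the composable auctions of Aggarwal and Hartline (2006). The base sample size $(T/(k-m))^{2/3}$, with exploration charged only to the $k-m$ surplus arms, is taken from the explore-then-commit policy of Ozbay and Kamble (2020) for a non-strategic objective. Giving up efficiency at the margin in order to price the other winners resembles the trade reduction of McAfee (1992).

## 2. Model and the minimax regret

There are $k$ agents, $m$ slots and $T$ rounds, with $1\le m<k\le T$. We write $q=k-m$ and $d=\min(m,q)$. Agent $i$ has a private value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ before the first round. A *click table* $\rho\in\{0,1\}^{k\times T}$ specifies whether agent $i$ is clicked if she is displayed in round $t$.

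In round $t$, a deterministic mechanism displays a set $A_t(b,\rho)$ of at most $m$ agents and observes $\rho_{i,t}$ for $i\in A_t$. This set may depend only on the bids and on earlier observations. At the end, agent $i$ makes a payment $P_i(b,\rho)$, which may depend only on the bids and the observations. Let $N_i$ be her number of displays and $C_i(b,\rho)$ her number of clicks.

The mechanism is *truthful* if, for all $i$, $v_i$, $b_{-i}$ and $\rho$, the bid $b_i=v_i$ maximizes $v_iC_i(b,\rho)-P_i(b,\rho)$. A randomized mechanism is truthful if it is a distribution over deterministic truthful mechanisms.

Regret is measured under truthful bids and independent entries $\rho_{i,t}\sim\mathrm{Bernoulli}(\mu_i)$. Call $u_i=b_i\mu_i$ the *worth* of agent $i$, and write $x_{(h)}$ for the $h$-th largest entry of a vector $x$. The worst-case regret of a mechanism is
$$R=\sup_{b,\mu\in[0,1]^k}\ \mathbb E\sum_{t=1}^T\Big(\sum_{h=1}^m u_{(h)}-\sum_{i\in A_t}u_i\Big).$$
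We let $\mathrm{Reg}^*$ be the infimum of $R$ over truthful mechanisms. All constants in our $O$, $\Omega$ and $\Theta$ notation are absolute.

It is convenient to define an allocation on the entire click table and to check afterwards that it needs only observed entries. Consider the following two properties.

- **(M) Monotonicity.** If $i\in A_t((x,b_{-i}),\rho)$ and $y\ge x$, then $i\in A_t((y,b_{-i}),\rho)$.
- **(O) Observability.** Suppose that $\rho'$ agrees with $\rho$ on all entries $(j,t')$ with $t'<t$ and $j\in A_{t'}(b,\rho)$. Then for every $i$ and every $x\le b_i$,
$$i\in A_t((x,b_{-i}),\rho)\iff i\in A_t((x,b_{-i}),\rho').$$

**Proposition 1.** *Any maps $A_t(b,\rho)$ with $|A_t|\le m$ that satisfy (M) and (O) form the allocation of a deterministic truthful mechanism with $0\le P_i\le b_iC_i$.*

The proof is in Appendix A. Each click is charged the threshold bid for winning its round.

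### 2.1 Lower Bounds

Our first bound is due to incentives. It places no restriction on the sign or size of the payments, and slots may be left empty.

**Theorem 1.** *Every truthful mechanism has $R\ge q^{1/3}T^{2/3}/80$.*

The proof is in Appendix B.1. Informally, the prices charged to a high bidder reveal which rounds she would have won with a lower bid. If the regret is small, these prices locate the worth of her marginal rival to within about $R/T$. This takes about $T^2/R^2$ displays of each of $q$ rivals, and each display costs a constant while her bid is high.

The second bound is the usual cost of learning. Bounds of this form are known (see, e.g., Kveton et al., 2015). Appendix B.2 gives a short proof that covers all $m<k$.

**Theorem 2.** *Every mechanism, truthful or not, has $R\ge\sqrt{dqT}/32$.*

### 2.2 The LADDER mechanism

The mechanism uses two operations. Ties are always broken in favor of the smaller index.

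To *survey a set $S$ with $n$ samples*, where $|S|\ge m$, cover $S$ by $\lceil |S|/m\rceil$ subsets of size $m$, using a fixed rule that depends only on $S$. Display each subset for a block of $n$ consecutive rounds. The *survey mean* of $j\in S$ is her average click in the first block that displays her.

To fill the slots by *picks*, choose $m$ agents one after another. Each pick has its own score vector and takes the highest-scoring agent not yet chosen.

---

**Algorithm 1: LADDER**

**Input:** $k$, $m$, $T$ and the bids $b$. The procedure is cut off after round $T$.

**Define:**

- $\Lambda=\lceil 2\log T\rceil$ and $n_0=\lceil (T/q)^{2/3}\rceil$.
- $n_\ell=4^\ell\Lambda n_0$, $\gamma_\ell=\sqrt{mkn_\ell/T}$ and $g_\ell=\lceil\gamma_\ell\rceil$ for $\ell\ge1$.
- $w_\ell=\sqrt{\Lambda/n_\ell}$ for $\ell\ge0$.
- $p_0=m$ and $p_\ell=p_{\ell-1}-g_\ell$. Let $L$ be the largest $\ell$ with $p_\ell\ge1$, and let $\mathrm{lev}(h)=\max\{\ell:p_\ell\ge h\}$ for $1\le h\le m$.
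- $q_0=q$ and $q_{r+1}=\lfloor q_r/2\rfloor$. Let $r^*$ be the first $r$ with $q_r=0$.

**Shortlist phase.** Set $S_0=[k]$. For $r=0,\dots,r^*-1$, survey $S_r$ with $\nu_r=\lceil2^{r/2}n_0\rceil$ samples. Let $S_{r+1}$ consist of the $m+q_{r+1}$ members of $S_r$ with the largest product of bid and survey mean.

Then survey the $m$-element set $S^*=S_{r^*}$ with $\Lambda n_0$ samples. For $j\in S^*$, let $z_j$ be $b_j$ times this last survey mean.

**Ordinary picks.** The stages below define estimates $a^\ell_j$ and scores $s^\ell_j=b_ja^\ell_j$. For $h<m$, ordinary pick $h$ uses the scores $s^{\mathrm{lev}(h)}$. Ordinary pick $m$ takes the member of $S^*$ with the largest $z_j$ among those not yet chosen.

**Refinement phase.** In stage $0$, survey $[k]$ with $n_0$ samples, and let $a^0_j$ be the survey mean.

In stage $\ell=1,\dots,L$, split $[k]$ by index into $\lceil k/g_\ell\rceil$ groups of size at most $g_\ell$. Give each group $G$ a block of $n_\ell$ consecutive rounds, and fill the slots in that block as follows.

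1. Picks $1,\dots,p_{\ell-1}$ are *boosted*: they use the scores $s^{\ell-1}_j+5w_{\ell-1}\mathbb 1\{j\in G\}$.
2. Picks $p_{\ell-1}+1,\dots,m$ are ordinary.

For $j\in G$, let $a_j^\ell$ be the point of $[a_j^{\ell-1}-w_{\ell-1},\,a_j^{\ell-1}+w_{\ell-1}]$ nearest to the average of $\rho_{j,t}$ over the block.

**Commit phase.** In all remaining rounds, use ordinary picks $1,\dots,m$.

---

The schedule of blocks depends only on $(k,m,T)$. The definition of $a^\ell_j$ may refer to unobserved entries, since a boosted agent need not be displayed. We prove that (O) holds, so these entries affect neither the allocation nor the prices. An implementation can set them to zero.

**Remark 1.** *The capacities $p_\ell$ decrease for the following reason. To price the first $p_\ell$ picks, we need the $p_\ell+1$ highest scores $s^\ell_j$. Because the estimates are clipped, only agents whose previous score is near or above this rank can matter. Displaying $g_\ell$ of them at once, alongside the $p_\ell$ leaders, takes $p_\ell+g_\ell=p_{\ell-1}$ slots. These slots are allocated, and hence priced, using coarser scores.*

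**Remark 2.** *The group size balances two costs. Stage $\ell$ lasts about $kn_\ell/g_\ell$ rounds, and its boosted picks lose $O(mw_{\ell-1})$ per round. It also leaves $g_\ell$ slots at accuracy $w_{\ell-1}$ for the rest of the horizon. When $g_\ell=1$, the latter losses decrease geometrically in $\ell$, so together they are comparable to the loss of one slot. The Shortlist phase keeps the loss of the last slot free of logarithms.*

**Theorem 3 (LADDER performance).** *LADDER satisfies (M) and (O). It is therefore the allocation of a deterministic truthful mechanism with $0\le P_i\le b_iC_i$. Its worst-case regret is*
$$R=O\big(q^{1/3}T^{2/3}+\sqrt{mkT}\,\log^{3/2}T\big).$$

The proof is in Appendix C. Theorems 1–3 together give the minimax regret.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, whenever $2m\le k\le T$,*
$$c\big(k^{1/3}T^{2/3}+\sqrt{mkT}\big)\le\mathrm{Reg}^*\le C\big(k^{1/3}T^{2/3}+\sqrt{mkT}\,\log^{3/2}T\big).$$
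*Moreover, for every $m<k$, if $T\ge m^3k^3q^{-2}\log^9T$, then $\mathrm{Reg}^*=\Theta(q^{1/3}T^{2/3})$.*

## 3. The Case of Separated Mechanisms

We call a mechanism *separated* if it has the following form, modeled on the exploration-separated rules of Babaioff et al. (2014). A rule that does not see the bids decides whether each round is an exploration round and, if so, whom to display. This rule may use a random seed and the observations from earlier exploration rounds. In every other round, the displayed set is a function of the bids, the seed and those same observations. This class includes all explore-then-commit mechanisms with bid-independent exploration.

**Theorem 4.** *If $k\ge2m$, every separated mechanism has $R\ge q^{1/3}(mT)^{2/3}/32$.*

The proof is in Appendix B.3. A round that ignores the bids can waste a constant fraction of all slots, so only $O(R)$ exploratory observations are affordable. The resulting estimation error then affects all $m$ slots. By Corollary 1, separation loses a factor $\Omega(m^{2/3})$ at long horizons.

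## 4. Discussion and Conclusion

With identical slots, truthfulness adds a single term to the regret of learning, and this term does not grow with the number of slots. Attaining the bound requires exploration that depends on the bids. It requires neither randomization nor payments to the agents.

**Future directions.** Our results leave three questions open.

1. **Short horizons.** The second term in Corollary 1 has a gap of $\log^{3/2}T$. When $k-m$ is much smaller than $k$, Theorems 2 and 3 also differ polynomially in this term.
2. **Unequal slots.** We assume that a click does not depend on the slot. We do not know the minimax rate when, for example, the user views a random and observed number of positions.
3. **Other constraints.** It would be interesting to determine the coefficient of $T^{2/3}$ when the displayed set must be independent in a general matroid.

## References

Aggarwal, G. and Hartline, J. D. (2006). Knapsack auctions. In *SODA*.

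Anantharam, V., Varaiya, P., and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control*, 32(11).

Audibert, J.-Y., Bubeck, S., and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1).

Babaioff, M., Kleinberg, R. D., and Slivkins, A. (2015). Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2).

Babaioff, M., Sharma, Y., and Slivkins, A. (2014). Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1):194–230. arXiv:0812.2291.

Chen, Y., Feng, S., and Zhao, S. (2026). Contextual procurement auctions with bandit learning. arXiv:2607.05813.

Das Sarma, A., Gujar, S., and Narahari, Y. (2010). Multi-armed bandit mechanisms for multi-slot sponsored search auctions. arXiv:1001.1414.

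Devanur, N. R. and Kakade, S. M. (2009). The price of truthfulness for pay-per-click auctions. In *ACM EC*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Gatti, N., Lazaric, A., Rocco, M., and Trovò, F. (2015). Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. *Artificial Intelligence*, 227. arXiv:1405.2484.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. (2015). Tight regret bounds for stochastic combinatorial semi-bandits. In *AISTATS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

McAfee, R. P. (1992). A dominant strategy double auction. *Journal of Economic Theory*, 56(2).

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1).

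*Optimal ex-post monotone allocation in adversarial multi-armed bandits* (2026). arXiv:2612.32604.

Ozbay, E. and Kamble, V. (2020). Maximal objectives in the multi-armed bandit with applications. arXiv:2006.06853.

Padmanabhan, D., Bhat, S., Prabuchandran, K. J., Shevade, S., and Narahari, Y. (2017). A dominant strategy truthful, deterministic multi-armed bandit mechanism with logarithmic regret. arXiv:1703.00632.

## Appendix A. Establishing the payment rule

**Proof of Proposition 1.** Apply (O) with $x=b_i$ for every $i$. It shows that $A_t(b,\rho)$ is unchanged if all entries not observed before round $t$ are set to zero. Hence the allocation can be computed online.

Let $\theta_{i,t}=\inf\{x: i\in A_t((x,b_{-i}),\rho)\}$, with $\inf\emptyset=\infty$. This number does not depend on $b_i$. If $i\in A_t(b,\rho)$, the infimum may be restricted to $x\le b_i$. In that case $0\le\theta_{i,t}\le b_i$, and by (O) it can be computed from the observations.

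Charge $\theta_{i,t}$ for a click in round $t$. The utility of agent $i$ is then
$$\sum_{t:\,i\in A_t}\rho_{i,t}(v_i-\theta_{i,t}).$$
By (M), the bid $v_i$ wins every round with $\theta_{i,t}<v_i$ and no round with $\theta_{i,t}>v_i$. It therefore maximizes this sum. ∎

## Appendix B. Proofs of Lower Bounds

We treat the random seed as part of the observed history. Fix the bids. Suppose that $\mathbb E$ and $\mathbb E'$ correspond to click rates that differ only for agent $j$, where they equal $1/2$ and $1/2+y$ respectively, with $0<y\le1/4$. Then every $[0,1]$-valued function $\phi$ of the history satisfies
$$|\mathbb E\phi-\mathbb E'\phi|\le\sqrt{\tfrac43\,y^2\,\mathbb EN_j}.\tag{1}$$
Indeed, by the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), the relative entropy between the two laws of the history is $-\frac12\log(1-4y^2)\,\mathbb EN_j\le\frac83y^2\,\mathbb EN_j$. Pinsker's inequality gives (1).

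### B.1 Proof of Theorem 1

Fix the bids of agents $2,\dots,k$ at $1$, and write $x$ for the bid of agent 1.

**Lemma 1.** *Fix a deterministic truthful mechanism and a round $t$. There is a number $\pi_t$, determined by the history observed at $x=1$, with the following property. For every $\rho$ with $1\notin A_t(1/4,\rho)$,*
$$\mathbb 1\{1\in A_t(x,\rho)\}=\mathbb 1\{x>\pi_t\}\quad\text{for almost every }x\in[1/4,1].$$

*Proof.* Let $\chi(x)=\mathbb 1\{1\in A_t(x,\rho)\}$. Let $\rho^0$ agree with $\rho$ before round $t$ and be zero from round $t$ on. Obtain $\rho^1$ from $\rho^0$ by setting the entry $(1,t)$ to one. Then $C_1(x,\rho^1)-C_1(x,\rho^0)=\chi(x)$.

For $e\in\{0,1\}$, put $U^e(x)=xC_1(x,\rho^e)-P_1(x,\rho^e)$. Truthfulness gives $U^e(y)\ge U^e(x)+(y-x)C_1(x,\rho^e)$ for all $x,y$. Thus $U^e$ is convex with bounded subgradient $C_1(\cdot,\rho^e)$, and it is an integral of this subgradient (Myerson, 1981). So $f=U^1-U^0$ satisfies
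$$f(y)-f(x)=\int_x^y\chi.$$
If $\chi(x)=0$, the entry $(1,t)$ is not observed at bid $x$. The two runs then coincide, and $f(x)=0$.

Define $\pi_t=1-f(1)$. The runs on $\rho^0$ and $\rho^1$ at bid $1$ are determined by the history of $\rho$ at bid $1$ before round $t$. Hence so is $\pi_t$.

Now suppose that $\chi(1/4)=0$. The function $f$ is continuous and nondecreasing, and $f(1/4)=0$. Let $\theta$ be its largest zero in $[1/4,1]$. Then $\chi=0$ almost everywhere on $[1/4,\theta]$. For $x>\theta$ we have $f(x)>0$, so $\chi(x)=1$. It follows that $f(1)=1-\theta$, that is, $\theta=\pi_t$. ∎

*Proof of Theorem 1.* Let $\epsilon=\frac18(q/T)^{1/3}\le\frac18$. Suppose for a contradiction that $R<\epsilon T/10=q^{1/3}T^{2/3}/80$.

Under $\mathbb E_0$, agents $1,\dots,m$ have click rate $1$ and the others have rate $1/2$. For $j>m$, let $\mathbb E_j$ be obtained by raising $\mu_j$ to $1/2+2\epsilon$. Let $J=[\frac12+\frac\epsilon2,\frac12+\frac{3\epsilon}2]$, and write $N_i(x)$ for the number of displays of $i$ when agent 1 bids $x$. We have three bounds.

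- For $x\in J$, a round without agent 1 loses at least $\epsilon/2$ under $\mathbb E_0$. So $\mathbb E_0N_1(x)\ge T-2R/\epsilon$.
- For $x\in J$, a round with agent 1 loses at least $\epsilon/2$ under $\mathbb E_j$. So $\mathbb E_jN_1(x)\le2R/\epsilon$.
- For $x=1/4$, a round with agent 1 loses at least $1/4$ in all these instances. So $N_1(1/4)$ has mean at most $4R$ in each.

Define
$$\phi=\frac1{\epsilon T}\sum_{t=1}^T\int_J\mathbb 1\{x>\pi_t\}\,dx\in[0,1].$$
This is a function of the history at $x=1$. By Lemma 1, it differs from $\frac1{\epsilon T}\int_JN_1(x)\,dx$ by at most $N_1(1/4)/T$. Therefore
$$\mathbb E_0\phi-\mathbb E_j\phi\ge1-\frac{4R}{\epsilon T}-\frac{8R}T\ge1-\frac{5R}{\epsilon T}>\frac12.$$
Applying (1) with $y=2\epsilon$ gives $\mathbb E_0N_j(1)\ge3/(64\epsilon^2)=3(T/q)^{2/3}$ for every $j>m$. At $x=1$, each display of such an agent loses $1/2$ under $\mathbb E_0$. Hence $R\ge\frac32q^{1/3}T^{2/3}$, a contradiction. ∎

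### B.2 Proof of Theorem 2

Let all bids be $1$, and fix $\epsilon\in(0,1/4]$. Under $\mathbb E_S$, the agents in $S$ have click rate $1/2+\epsilon$ and the others have rate $1/2$. Let $\operatorname{avg}$ denote the uniform average over pairs $(S,j)$ with $|S|=m-1$ and $j\notin S$. Put
$$\bar n=\operatorname{avg}\mathbb E_SN_j,\qquad \kappa=\frac1T\operatorname{avg}\big(\mathbb E_{S\cup\{j\}}N_j-\mathbb E_SN_j\big).$$

**Lemma 2.** *If $R<\epsilon dT/8$, then $\bar n\le9dT/(8q)$ and $\kappa>5/16$.*

*Proof.* Under $\mathbb E_S$, a round that displays $y$ agents outside $S$ loses at least $(y-1)\epsilon$. There are $q+1$ agents outside $S$, so
$$\bar n\le\frac{T+R/\epsilon}{q+1}\le T\,\frac{1+d/8}{q+1}.$$
Since $1\le d\le q$, this is at most $9dT/(8q)$ and at most $9T/16$.

Under $\mathbb E_{S\cup\{j\}}$, a round loses at least $\epsilon$ for each member of $S\cup\{j\}$ that it omits. Given the set $S\cup\{j\}$, the agent $j$ is uniform in it. Hence $\operatorname{avg}\mathbb E_{S\cup\{j\}}N_j\ge T-R/(\epsilon m)>7T/8$. Subtracting $9T/16$ proves the claim. ∎

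*Proof of Theorem 2.* Take $\epsilon=\frac14\sqrt{q/(dT)}$, so that $\epsilon dT/8=\sqrt{dqT}/32$. Suppose that $R$ is smaller than this. Apply (1) with $\phi=N_j/T$, followed by Jensen's inequality and the first part of Lemma 2. We get
$$\kappa\le\sqrt{\tfrac43\epsilon^2\bar n}\le\sqrt{3/32}<5/16,$$
which contradicts the second part of Lemma 2. ∎

### B.3 Proof of Theorem 4

Let $\tau$ be the number of exploration rounds, and fix click rates that are all at least $1/2$. Let a uniformly random set of $m$ agents bid $1$, and let the others bid $0$. Exploration is independent of this set. An exploration round therefore omits at least $m(1-m/k)\ge m/2$ of its members on average, and each omission loses at least $1/2$. Hence $m\,\mathbb E\tau\le4R$. The law of $\tau$ does not depend on the bids, so this holds in all the instances of Appendix B.2.

Take $\epsilon=\frac14(q/(mT))^{1/3}$ in those instances, and note that $d=m$. Suppose that $R<\epsilon mT/8=q^{1/3}(mT)^{2/3}/32$.

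For fixed bids, $N_j$ is a function of the seed and the exploration history. We may therefore apply (1) to that history alone, with the number of exploratory displays of $j$ on the right-hand side. These numbers sum to at most $m\tau$. By Jensen's inequality,
$$\kappa^2\le\frac43\epsilon^2\cdot\frac{4R}{q+1}\le\frac{2\epsilon^3mT}{3q}=\frac1{96}.$$
This contradicts Lemma 2. ∎

## Appendix C. Proofs of upper bounds

We prove Theorem 3 in two parts. Note that $w_\ell=2^{-\ell}/\sqrt{n_0}\le w_{\ell-1}/2$ for $\ell\ge1$, and that all estimates $a_j^\ell$ lie in $[0,1]$.

Call ordinary pick $m$ the *shortlist pick*, and call all other picks *score picks*. A score pick in position $h$ has a *level* $\ell$ with $h\le p_\ell$, and stage $\ell$ is complete when the pick is made. It uses the scores $s^\ell$ plus bonuses in $[0,5w_\ell]$ that depend on neither $b$ nor $\rho$.

### C.1 Proof of Theorem 3: truthfulness

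Everything in this subsection holds for every click table. For each completed stage $\ell$, define the *front*
$$F_\ell=\big\{j:\ s^\ell_j\ge s^\ell_{(p_\ell+1)}-5w_\ell\big\}.$$
This is well defined because $p_\ell+1\le k$. Since bonuses lie in $[0,5w_\ell]$, we have the following fact.

> **(F)** The $p_\ell+1$ highest-ranked agents under the scores of any pick of level $\ell$ belong to $F_\ell$.

**Lemma 3.** *For $\ell\ge1$, we have $F_\ell\subseteq F_{\ell-1}$, and every $j\in F_\ell$ is displayed throughout the block of her group in stage $\ell$. Consequently, for every $\ell\ge0$ and $j\in F_\ell$, all entries used to define $a^\ell_j$ are observed.*

*Proof.* Clipping gives $|s_i^\ell-s_i^{\ell-1}|\le w_{\ell-1}$ for every $i$. The same bound then holds for the order statistics. So for $j\in F_\ell$,
$$s_j^{\ell-1}\ \ge\ s^{\ell-1}_{(p_\ell+1)}-5w_\ell-2w_{\ell-1}\ >\ s^{\ell-1}_{(p_\ell+1)}-5w_{\ell-1}.$$
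Since $p_\ell\le p_{\ell-1}$, this shows that $j\in F_{\ell-1}$.

It also shows that, in the block of her group $G$, the boosted score of $j$ strictly exceeds $s^{\ell-1}_{(p_\ell+1)}$. Thus at most $p_\ell$ agents outside $G$ outrank her. At most $g_\ell-1$ agents inside $G$ do so. Her rank is therefore at most $p_\ell+g_\ell=p_{\ell-1}$, and a boosted pick chooses her.

The last claim follows by induction on $\ell$, since stage 0 surveys every agent. ∎

**Lemma 4.** *Fix $\rho$ and $b_{-i}$. If $i\in S_r$ when she bids $x$, then every bid $y\ge x$ produces the same sets $S_0,\dots,S_r$. Hence it produces the same displays until the end of the survey of $S_r$.*

*Proof.* We use induction on $r'<r$. If $S_{r'}$ is the same at both bids, so are its survey means. At bid $x$, agent $i$ belongs to the top set $S_{r'+1}$. Raising her score leaves this set unchanged. ∎

**A description of the winning bids.** Fix an agent $i$ and a round that is filled by picks. Let $c_1,c_2,\dots$ be the agents that the score picks would choose if $i$ were ineligible. They exist because $m\le k-1$, and they do not depend on the bid of $i$. Define the following conditions on her bid $x$.

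- $D_h(x,\rho)$: agent $i$ outranks $c_h$ under the scores of score pick $h$.
- $D_*(x,\rho)$, if the round has a shortlist pick: agent $i$ belongs to $S^*$ and ranks first by $z$ in $S^*\setminus\{c_1,\dots,c_{m-1}\}$.

The actual score picks agree with $c_1,c_2,\dots$ until the first $h$ for which $D_h$ holds, and that pick chooses $i$. If there is no such $h$, then $i$ is displayed exactly when the round has a shortlist pick and $D_*$ holds. Thus $i$ is displayed if and only if at least one of these conditions holds.

**Proof of (M).** In the Shortlist phase, (M) follows from Lemma 4. Stage 0 ignores the bids. In the other rounds, each $D_h$ is preserved when $x$ increases, because $a^\ell_i\ge0$. By Lemma 4, so is $D_*$.

**Proof of (O).** We use induction on $t$. Let $b,\rho,\rho'$ be as in (O). By the induction hypothesis, the runs $(b,\rho)$ and $(b,\rho')$ display the same sets before round $t$. The roles of $\rho$ and $\rho'$ are therefore symmetric. It suffices to show that if $i$ wins round $t$ at a bid $x\le b_i$ under $\rho$, then she also wins it at that bid under $\rho'$.

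*Step 1: the surveys.* Suppose that $i\in S_r$ in the run $(x,\rho)$. By Lemma 4, this run has the same displays as $(b,\rho)$ until the end of the survey of $S_r$. The Shortlist phase reads only displayed entries, and $\rho'$ agrees with $\rho$ on those that precede round $t$. Hence the runs $(x,\rho)$ and $(x,\rho')$ make the same decisions up to round $t$ or the end of that survey, whichever is earlier.

This proves (O) for rounds of the Shortlist phase. It also shows the following for later $t$: if $i\in S^*$ in the run $(x,\rho)$, then $S^*$ and $z$ are the same in the run $(x,\rho')$. In stage 0, (O) is immediate. From now on, round $t$ is filled by picks.

*Step 2: the fronts agree.* Let stage $\ell$ be complete before round $t$. Let $F_\ell$ and $F'_\ell$ be the fronts at bids $b$ under $\rho$ and $\rho'$. By Lemma 3, applied to each of the two runs, $a^\ell_j$ is the same under both tables for every $j\in F_\ell\cup F_\ell'$. This union contains the top $p_\ell+1$ agents by $s^\ell$ under either table. Therefore $s^\ell_{(p_\ell+1)}$ is the same under both, and $F_\ell=F'_\ell$.

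*Step 3: the agents $c_h$ agree.* Let score pick $h$ have level $\ell$. At bids $b$, only $i,c_1,\dots,c_{h-1}$ can outrank $c_h$. Its rank is thus at most $h+1\le p_\ell+1$. By (F), under either table, $c_h$ is the highest-ranked member of $F_\ell\setminus\{i,c_1,\dots,c_{h-1}\}$. By Step 2 and induction on $h$, the agent $c_h$ and her score are the same under both tables.

*Step 4: the conditions transfer.* Suppose that $D_h(x,\rho)$ holds. Then $D_h(b_i,\rho)$ holds as well, so at bids $b$ agent $i$ has rank at most $h$ under the scores of pick $h$. By (F), $i\in F_\ell$, and by Step 2, $a_i^\ell$ is the same under both tables. Together with Step 3, this gives $D_h(x,\rho')$.

Finally, if $D_*(x,\rho)$ holds, then Steps 1 and 3 give $D_*(x,\rho')$. This proves (O). ∎

### C.2 Proof of Theorem 3: regret

Fix $b$ and $\mu$, and write $\alpha=q^{1/3}T^{2/3}$ and $\beta=\sqrt{mkT}$. Since $T\ge q$,
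$$qn_0\le2\alpha,\qquad T/\sqrt{n_0}\le\alpha,\qquad n_0\le2T/q.\tag{2}$$

Call the table *clean* if, for every agent $j$ and every completed block, the average of $\rho_{j,t}$ over the block is within $\sqrt{\Lambda/n}$ of $\mu_j$, where $n$ is the length of the block. The blocks are fixed in advance, and there are at most $T$ of them. By Hoeffding's inequality, the table fails to be clean with probability at most $2kTe^{-2\Lambda}\le2T^{-2}$. This event contributes at most $2$ to the regret. We bound the regret on clean tables in three parts.

**Regret from the surveys.** Let $\delta(S)$ be the one-round regret of the best $m$-element subset of $S$. If $|S|=m+q'$, then every $m$-element subset of $S$ has regret at most $\delta(S)+\min(m,q')$. A survey of $S$ with $n$ samples lasts at most $(2+q'/m)n$ rounds, and $(2+q'/m)\min(m,q')\le3q'$. Over all surveys, including stage 0, the terms $\min(m,q')$ therefore contribute at most
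$$3qn_0+3\sum_{r<r^*}q_r\nu_r=O(qn_0)=O(\alpha).$$
Here we used $q_r\le2^{-r}q$ and $\nu_r\le2^{r/2+1}n_0$.

Next, $\delta([k])=0$. The set $S_{r+1}$ contains the $m$ highest-scoring members of $S_r$, so on a clean table
$$\delta(S_{r+1})\le\delta(S_r)+2m\sqrt{\Lambda/\nu_r}.$$
Summing a geometric series gives $\delta(S_r)=O(m\sqrt{\Lambda/n_0})$ for all $r$. Since $2^{r^*-1}\le q$, the Shortlist phase lasts $O(n_0(\sqrt q+q/m+\Lambda))$ rounds. By (2), the terms $\delta(S_r)$ contribute
$$O\big(\sqrt{\Lambda n_0}\,(m\sqrt q+q+m\Lambda)\big)=O\big(\Lambda^{3/2}(m\sqrt T+\sqrt{qT})\big)=O(\Lambda^{3/2}\beta).$$

**Regret from the score picks.** Define the loss of pick $h$ as $u_{(h)}$ minus the worth of the agent it chooses. The regret of a round filled by picks is the sum of these losses.

On a clean table, $|a^\ell_j-\mu_j|\le w_\ell$ for every $j$ and every completed stage $\ell$. This follows by induction on $\ell$: the clipping interval contains $\mu_j$, so clipping cannot increase the error. When pick $h$ is made, some agent of worth at least $u_{(h)}$ is still available. A score pick of level $\ell$ therefore loses at most $2w_\ell+5w_\ell=7w_\ell$.

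For $1\le\ell\le L$ we have $g_\ell<m<k$, so stage $\ell$ lasts at most $2kn_\ell/\gamma_\ell$ rounds. Its boosted picks lose at most
$$7mw_{\ell-1}\cdot\frac{2kn_\ell}{\gamma_\ell}=14\,T\gamma_\ell w_{\ell-1}.$$

For $1\le\ell\le L+1$, at most $g_\ell$ positions $h$ have $\mathrm{lev}(h)=\ell-1$. For $\ell=L+1$, this holds because $p_L\le g_{L+1}$. When $\ell=1$, one of these positions is $h=m$, whose ordinary pick is not a score pick. Each round thus has at most $\gamma_\ell+\mathbb 1\{\ell\ge2\}$ ordinary score picks of level $\ell-1$.

Altogether, the score picks lose at most
$$21\sum_{\ell=1}^{L+1}T\gamma_\ell w_{\ell-1}+7T\sum_{\ell\ge1}w_\ell.$$
The second term equals $7T/\sqrt{n_0}\le7\alpha$. In the first term,
$$T\gamma_\ell w_{\ell-1}=\beta\sqrt{\Lambda n_\ell/n_{\ell-1}}=\begin{cases}2\Lambda\beta,&\ell=1,\\ 2\sqrt\Lambda\,\beta,&\ell\ge2.\end{cases}$$
If $L\ge1$, then $\gamma_L<m$ gives $4^L\le n_L<mT/k<T$. Hence $L\le\Lambda$, and the score picks lose $O(\alpha+\Lambda^{3/2}\beta)$ in total.

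**Regret from the shortlist pick.** Fix a round that has a shortlist pick, and let $W$ be the set chosen by its first $m-1$ picks. This set is a function of the bids and of the table entries in the Refinement phase. It is therefore independent of all entries in the Shortlist phase.

Condition on $W$, and put
$$M_r=\max_{j\in S_r\setminus W}u_j.$$
The sequence $M_r$ is nonincreasing. Since $|W|=m-1$, we have $M_0\ge u_{(m)}$.

Fix $r<r^*$ and condition also on $S_r$. The set $V=S_r\setminus W$ has at least $q_r+1$ members. Only $\lceil q_r/2\rceil\le|V|/2$ agents are eliminated in this step, so at least half of $V$ survives. For $j\in V$, let $\xi_j$ be $b_j$ times her survey mean, minus $u_j$. By the variance bound for a Bernoulli average, $\mathbb E|\xi_j|\le1/(2\sqrt{\nu_r})$.

Let $j^*\in V$ attain $M_r$. If she survives, then $M_{r+1}=M_r$. Otherwise, every survivor $j\in V$ satisfies $u_j+\xi_j\ge M_r+\xi_{j^*}$. Averaging over the survivors shows that, in both cases,
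$$M_r-M_{r+1}\le|\xi_{j^*}|+\frac2{|V|}\sum_{j\in V}|\xi_j|.$$
Taking expectations and summing over $r$,
$$\mathbb E[M_0-M_{r^*}]\le\frac3{2\sqrt{n_0}}\sum_{r\ge0}2^{-r/4}\le\frac{10}{\sqrt{n_0}}.$$

On a clean table, $|z_j-u_j|\le1/\sqrt{n_0}$ for all $j\in S^*$. The shortlist pick then loses at most $M_0-M_{r^*}+2/\sqrt{n_0}$. This bound is nonnegative on every table, so its expectation over clean tables is at most its full expectation, which is at most $12/\sqrt{n_0}$. By (2), the shortlist picks contribute at most $12\alpha$ over the horizon.

Adding the three parts gives $R=O(\alpha+\Lambda^{3/2}\beta)$, which is the bound of Theorem 3. ∎
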